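# A Short Proof of a Corrected Theorem on Frequency-dependent Switching Control, with Counterexamples to the Original Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Heiland, Benner and Du (arXiv:2306.01120) switch between finite-frequency controllers by comparing quadratic forms in the state and its derivative. Their main theorem derives stability and two attenuation bounds from linear matrix inequalities. It cannot be proved at full strength, because it is false as stated: a planar system satisfies all its hypotheses and is unstable. Its time-weighted bound and its monotonicity claim also fail. We prove a corrected theorem by integrating two pointwise inequalities. Under the original hypotheses, both attenuation bounds hold with explicit, possibly large residues, once each mode is weighted by its share of the disturbance energy. If the Lyapunov function never jumps upward, the free response decays exponentially, and the asymptotic residue from zero initial state is bounded by a constant times the mismatch of the storage matrices.

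**Index Terms.** Disturbance attenuation, switched systems, dissipation inequality, multiple Lyapunov functions, counterexample.

## I. Introduction

Disturbances often carry most of their energy in a known frequency band. The generalized Kalman–Yakubovich–Popov (gKYP) lemma of Iwasaki and Hara [2] expresses attenuation over such a band as a linear matrix inequality (LMI). Iwasaki, Hara and Fradkov [3] interpreted the band restriction in the time domain, through a quadratic form in the state and its derivative.

A controller tuned to one band may perform poorly outside it. Zhang, Heiland, Benner and Du [1] therefore proposed frequency-dependent switching control (FDSC), which assigns one such form to each controller and activates the controller whose form is largest. Their Theorem 1 asserts stability, a bound on finite windows, an asymptotic bound, and a monotone relation between spectral dominance and activation time. Its proof combines dissipation inequalities with a sinusoidal expansion of the disturbance and a term-by-term analysis of the state response.

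This paper does not prove that theorem as printed, since Section IV disproves it. We give a short time-domain proof of a corrected version, and the examples show why the corrections are needed. Stability requires a condition on the jumps of the Lyapunov function. The asymptotic bound requires energy weights in place of time weights. Monotonicity must be dropped, although a substitute holds for a single high-frequency mode when the modes share a Lyapunov matrix and the disturbance matrix has full column rank.

The tools are classical. Integration of a storage inequality is the method of Willems [4], and our inequality (11), together with its use on finite windows, is essentially [1, (41)–(45)]. Conditions on the Lyapunov function at switching instants are standard; see Branicky [5], Pettersson [6], and Zhao and Hill [7], who allow controlled increases. It is also well known that switching between stable oscillators can cause instability [8]. Our first example shows that the FDSC law itself can produce such switching. All references to [1] concern the June 2023 preprint. We have not seen the journal version cited in [9].

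Section II recalls the setting and the original claims. Section III states and proves the corrected theorem. Section IV gives the counterexamples, and Section V concludes.

*Notations:* Signals and system matrices are real, $M^*$ is the conjugate transpose, and $\otimes$ is the Kronecker product. The Euclidean norm is $|\cdot|$, and $\|M\|$ is the induced matrix norm. For a signal $f$ we write $\|f\|_T^2=\int_T|f|^2dt$ and $\|f\|=\|f\|_{[0,\infty)}$. The letter $c$ denotes a positive constant that may change between occurrences and never depends on the signals.

## II. Preliminaries and Problem Statements

### A. Frequency ranges and dominance

A range $\Omega_i$ is of low-frequency (LF), middle-frequency (MF) or high-frequency (HF) type if it is given by $|\omega|\le\varpi_l$, $\varpi_1\le|\omega|\le\varpi_2$ or $|\omega|\ge\varpi_h$. Its matrix $\Psi_i$ is then, respectively,

$$
\begin{bmatrix}-1&0\\0&\varpi_l^2\end{bmatrix},\qquad
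\begin{bmatrix}-1&\jmath\varpi_c\\-\jmath\varpi_c&-\varpi_1\varpi_2\end{bmatrix},\qquad
\begin{bmatrix}1&0\\0&-\varpi_h^2\end{bmatrix},
$$

where $\varpi_c=(\varpi_1+\varpi_2)/2$.

**Definition 1** (Dominance Degree [1]). For a nonzero $d\in L_2[0,\infty)$ with Fourier transform $\mathcal D$, set

$$
\alpha(\Omega)=\int_\Omega|\mathcal D|^2d\omega\Big/\int_{\mathbb R}|\mathcal D|^2d\omega .
$$

### B. Revisit of the FDSC scheme

Apply $u=K_\sigma x$, with $\sigma(t)\in\{1,\dots,N\}$ and $N\ge2$, to the plant $\dot x=Ax+Bd+B_2u$, $z=Cx+Dd+D_2u$. With $\mathbf A_i=A+B_2K_i$ and $\mathbf C_i=C+D_2K_i$, the closed loop is

$$
\dot x=\mathbf A_\sigma x+Bd,\qquad z=\mathbf C_\sigma x+Dd. \tag{1}
$$

Symmetric matrices $Q_i>0$ define the excited power functions

$$
p_i(v,x)=\begin{bmatrix}v\\x\end{bmatrix}^*(\Psi_i\otimes Q_i)\begin{bmatrix}v\\x\end{bmatrix}, \tag{2}
$$

and the switching law is

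$$
\sigma(t)\in\operatorname*{argmax}_i\ p_i(\dot x(t),x(t)). \tag{3}
$$

**Definition 2** (Solution Without Sliding Motion). A *solution* is a pair $(x,\sigma)$ on $[0,\infty)$ that satisfies (1) and (3) almost everywhere, where $x$ is locally absolutely continuous and $\sigma$ is right-continuous with finitely many switches on bounded intervals.

Like [1], we estimate such solutions and make no general claim about their existence.

Put $\Phi=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $G_{ij}=\Psi_i\otimes Q_i-\Psi_j\otimes Q_j$. The hypothesis of [1, Theorem 1] is that there are symmetric matrices $P_i^s>0$ and $P_i$ such that, for all $i\ne j$,

$$
\begin{bmatrix}\mathbf A_i\\I\end{bmatrix}^*(\Phi\otimes P_i^s+G_{ij})\begin{bmatrix}\mathbf A_i\\I\end{bmatrix}<0, \tag{4}
$$

$$
\begin{bmatrix}\mathbf A_i&B\\I&0\end{bmatrix}^*(\Phi\otimes P_i+G_{ij})\begin{bmatrix}\mathbf A_i&B\\I&0\end{bmatrix}
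+\begin{bmatrix}\mathbf C_i&D\\0&I\end{bmatrix}^*\begin{bmatrix}I&0\\0&-\gamma_i^2I\end{bmatrix}\begin{bmatrix}\mathbf C_i&D\\0&I\end{bmatrix}<0. \tag{5}
$$

### C. Problem statement

From (4), (5) and the absence of sliding motion, [1] draws four conclusions. In the last three, $x(0)=0$ and $d\in L_2$.

- **(C.1)** If $d=0$, then $x(t)\to0$ for every initial state.
- **(C.2)** On each window $T$, $\|z\|_T^2/\|d\|_T^2<\max_i\gamma_i^2+\epsilon_T$.
- **(C.3)** $\|z\|^2/\|d\|^2<\sum_i\tau_i\gamma_i^2+\epsilon_\infty$, where $\tau_i$ is the long-run fraction of time spent in mode $i$.
- **(C.4)** $\tau_i$ increases with the dominance degree of $\Omega_i$.

The residues $\epsilon_T$ and $\epsilon_\infty$ are called small there, but their size is not estimated. Our task is to determine what is true in these claims and to prove it directly.

## III. Frequency-dependent Switching Control

### A. Jumps, energy shares and residues

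Fix a solution with switching instants $t_l$. Put

$$
V=x^*P_\sigma^sx,\qquad m=\max_ip_i(\dot x,x)-\min_ip_i(\dot x,x)\ge0 .
$$

**Definition 3** (Accumulated Jump). Set $J(t)=\sum_{0<t_l\le t}\big(V(t_l)-V(t_l^-)\big)$.

**Definition 4** (Energy Shares and Residues). For a bounded window $T=[t_s,t_m)$ with $\|d\|_T>0$, set

$$
\beta_i(T)=\frac{\|d\|^2_{T\cap\{\sigma=i\}}}{\|d\|_T^2},\qquad
\epsilon_T=\max\left\{0,\ -\frac{\int_T(m+2x^*P_\sigma\dot x)\,dt}{\|d\|_T^2}\right\}. \tag{6}
$$

For nonzero $d\in L_2$, define $\beta_i$ by the same formula with $T=[0,\infty)$, and set $\epsilon_\infty=\liminf_{t\to\infty}\epsilon_{[0,t)}\in[0,\infty]$.

The integral of $2x^*P_\sigma\dot x$ is the sum of the increments of $x^*P_ix$ over the intervals on which $\sigma$ is constant. Thus these are the residues of [1, (44), (49)], with $i$ the active mode. The competing index $j$ is left unspecified there. We take the choice that makes the residues smallest, so (7) and (8) below hold for every other choice too.

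### B. Stability and attenuation performance

**Theorem 1.** *Assume (4) and (5). There are constants $c,\lambda,\delta>0$, with $c$ and $\lambda$ independent of the $P_i$ and $\gamma_i$, such that every solution with $d\in L_2$ has the following properties.*

*1) We have $x\in L_2$ if and only if $\sup_tJ(t)<\infty$, and in that case $x(t)\to0$. If $d=0$ and $V$ has no upward jump, then $|x(t)|\le ce^{-\lambda t}|x(0)|$.*

*2) For every bounded window $T$ with $\|d\|_T>0$,*

$$
\frac{\|z\|_T^2}{\|d\|_T^2}\le\sum_i\beta_i(T)\gamma_i^2+\epsilon_T-\delta<\max_i\gamma_i^2+\epsilon_T. \tag{7}
$$

*3) If $d\ne0$, then, with infinite values allowed,*

$$
\lim_{t\to\infty}\frac{\|z\|^2_{[0,t)}}{\|d\|^2_{[0,t)}}\le\sum_i\beta_i\gamma_i^2+\epsilon_\infty-\delta. \tag{8}
$$

*4) Suppose that $x(0)=0$, $d\ne0$, and $V$ has no upward jump. Put $\rho=\max_i\|P_i-P_1\|$ and $W=x^*P_1x$. Then, for $T$ as in 2),*

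$$
\epsilon_T\le\frac{|W(t_m)-W(t_s)|+c\rho\|d\|^2_{[0,t_m)}}{\|d\|_T^2},\qquad \epsilon_\infty\le c\rho. \tag{9}
$$

*Proof.* Since the finitely many inequalities (4) are strict, there is $\eta>0$ such that, for all $x$ and all $i\neq j$,

$$
2x^*P_i^sv+p_i(v,x)-p_j(v,x)\le-2\eta|x|^2\qquad\text{when }v=\mathbf A_ix .
$$

Replacing $v$ by $\mathbf A_ix+Bd$ changes the left side by at most $c(|x||d|+|d|^2)$. By Young's inequality this is at most $\eta|x|^2+c|d|^2$.

Along a solution, take $i=\sigma(t)$ and let $j\ne i$ minimize $p_j(\dot x,x)$. Then $p_i-p_j=m\ge0$ by (3), so almost everywhere

$$
\dot V\le-\eta|x|^2+c|d|^2. \tag{10}
$$

Choose $\delta>0$ so that every matrix in (5) is at most $-\delta I$. Evaluating (5) at $(x,d)$ with the same $i,j$ gives, almost everywhere,

$$
|z|^2\le(\gamma_\sigma^2-\delta)|d|^2-(m+2x^*P_\sigma\dot x). \tag{11}
$$

**Proof of statement 1).** Integrate (10) and include the jumps:

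$$
V(t)+\eta\|x\|^2_{[0,t)}\le V(0)+J(t)+c\|d\|^2_{[0,t)}. \tag{12}
$$

Hence $\sup J<\infty$ implies $x\in L_2$. Conversely, let $x\in L_2$. Then $\dot x\in L_2$ by (1), so $|x||\dot x|$ is integrable. Thus $|x|^2$ has a limit, which must be zero, and $J(t)=V(t)-V(0)-\int_0^t2x^*P_\sigma^s\dot x$ is bounded.

If $d=0$, then (10) gives $\dot V\le-2\lambda V$ with $2\lambda=\eta/\max_i\|P_i^s\|$. Without upward jumps, $V(t)\le e^{-2\lambda t}V(0)$. The bound on $|x|$ follows because every $P_i^s$ is positive definite.

**Proof of statement 2).** Integrate (11) over $T$ and divide by $\|d\|_T^2$. The second inequality holds because the $\beta_i(T)$ are nonnegative and sum to one.

**Proof of statement 3).** Take $T=[0,t)$ in (7). By monotone convergence, the left side tends to $\|z\|^2/\|d\|^2$ and $\beta_i(T)\to\beta_i$. Now take the lower limit.

**Proof of statement 4).** Here $V(0)=0$ and $J\le0$. So (12) and (1) bound both $\|x\|_{[0,t)}$ and $\|\dot x\|_{[0,t)}$ by $c\|d\|_{[0,t)}$. Moreover,

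$$
-(m+2x^*P_\sigma\dot x)\le-\dot W+2\rho|x||\dot x| .
$$

Integration over $T$ and the Cauchy–Schwarz inequality give the first bound. For the second, take $T=[0,t)$ and use $W(0)=0$ and $W(t)\to0$, the latter by statement 1). ∎

If $P_i^s$ and $P_i$ do not depend on $i$, then $V$ is continuous and $\rho=0$. This gives a design condition that is still an LMI.

**Corollary 1.** *Suppose that (4) and (5) hold with $P_i^s=P^s$ and $P_i=P$ for all $i$. Then all solutions with $d=0$ decay exponentially, and all solutions with $x(0)=0$ and $0\ne d\in L_2$ satisfy*

$$
\|z\|^2<\Big(\sum_i\beta_i\gamma_i^2\Big)\|d\|^2 .
$$

**Remark 1.** The inequality (C.2) is obtained under the original hypotheses. So is (C.3), with $\beta_i$ in place of $\tau_i$, whenever $\epsilon_\infty$ is finite. Energy shares arise directly from integrating (11), so no spectral expansion or response formula is needed. In [1], those computations serve the passage to time shares and the claim (C.4), both of which fail.

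A quantitative substitute for (C.4) holds at high frequencies under further assumptions.

**Proposition 1.** *Let $\Omega_N$ be the only HF range and let $B$ have full column rank. Suppose that some $X>0$ satisfies $\mathbf A_i^*X+X\mathbf A_i<0$ for all $i$. Then there is $c$ such that, for every $\varpi>0$ and every solution with $x(0)=0$ and $0\ne d\in L_2$,*

$$
1-\beta_N\le c\left(1-\alpha(\{|\omega|\ge\varpi\})+\varpi^{-2}\right). \tag{13}
$$

*Proof.* Where $\sigma=j\ne N$, the switching law gives

$$
0\le p_j-p_N\le-\dot x^*(Q_j+Q_N)\dot x+c(|\dot x||x|+|x|^2).
$$

Hence $|\dot x|\le c|x|$ there, and so $|d|\le c|Bd|=c|\dot x-\mathbf A_jx|\le c|x|$. It follows that $(1-\beta_N)\|d\|^2\le c\|x\|^2$.

As in classical averaging arguments, we subtract a filtered input. Let $\dot w=-w+Bd$ with $w(0)=0$, and put $y=x-w$. Then $\dot y=\mathbf A_\sigma y+(\mathbf A_\sigma+I)w$, so

$$
\tfrac{d}{dt}(y^*Xy)\le-\mu|y|^2+c|w|^2
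$$

for a fixed $\mu>0$. Integration gives $\|y\|\le c\|w\|$, and hence $\|x\|\le c\|w\|$. Finally, $w$ has Fourier transform $B\mathcal D(\omega)/(1+\jmath\omega)$. Apply Plancherel's theorem and split the integral at $|\omega|=\varpi$. ∎

**Remark 2.** Under the hypotheses of both Corollary 1 and Proposition 1, the bound $\sum_i\beta_i\gamma_i^2$ tends to $\gamma_N^2$ as the disturbance energy moves to arbitrarily high frequencies.

## IV. Examples

In every example $N=2$, mode 1 is LF and mode 2 is HF. All calculations are exact.

### A. Failure of stability and of small residues

Take $(k_1,k_2)=(1,9)$ and

$$
\mathbf A_i=\begin{bmatrix}-1&4\\-k_i&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad z=x .
$$

These matrices come from one plant, with $B_2=B$ and $K_i=[-k_i\ \ 0]$. Let $\varpi_l=1/2$, $\varpi_h=50$, and

$$
R=\begin{bmatrix}50&-5\\-5&1\end{bmatrix},\qquad S=\begin{bmatrix}41&0\\0&841\end{bmatrix}.
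$$

Define the positive definite matrices

$$
Q_1=\varpi_h^2R-S=\begin{bmatrix}124959&-12500\\-12500&1659\end{bmatrix},\qquad
Q_2=S-\varpi_l^2R=\begin{bmatrix}28.5&1.25\\1.25&840.75\end{bmatrix}.
$$

*The LMIs hold.* The matrix $L_i=\operatorname{diag}(k_i,4)$ satisfies $\mathbf A_i^*L_i+L_i\mathbf A_i=-2L_i$. Put $P_i^s=P_i=\kappa L_i$. The matrix in (4) and the upper left block in (5) each equal $-2\kappa L_i$ plus a matrix independent of $\kappa$ and $\gamma_i$. Fix $\kappa$ so large that they are negative definite. By a Schur complement, (5) then holds for sufficiently large $\gamma_i$.

*The law is unambiguous and there is no sliding.* From (2),

$$
p_1(v,x)-p_2(v,x)=(\varpi_h^2-\varpi_l^2)(x^*Sx-v^*Rv). \tag{14}
$$

Since $v^*Rv=25v_1^2+(v_2-5v_1)^2$, substitution gives

$$
x^*Sx-v^*Rv=\begin{cases}368\,x_1x_2,&v=\mathbf A_1x,\\ 32\,x_1x_2,&v=\mathbf A_2x.\end{cases}
$$

Let $d=0$. Whichever vector field is used in (3), the law selects mode 1 where $x_1x_2>0$ and mode 2 where $x_1x_2<0$. Also,

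$$
x_1\dot x_2-x_2\dot x_1=-k_ix_1^2-4x_2^2\le-|x|^2 .
$$

Both fields therefore turn clockwise and cross the axes transversally. No sliding occurs, and every nonzero solution reaches a point $(0,a)$ with $a>0$.

*Every nonzero free solution diverges.* From $(0,a)$, mode 1 gives

$$
x(t)=ae^{-t}(2\sin2t,\ \cos2t),\qquad 0\le t\le\pi/4,
$$

ending at $(b,0)$ with $b=2ae^{-\pi/4}$. Restarting the clock, mode 2 gives

$$
x(t)=be^{-t}\big(\cos6t,\ -\tfrac32\sin6t\big),\qquad 0\le t\le\pi/12,
$$

ending at $(0,-3e^{-\pi/3}a)$. By the symmetry $x\mapsto-x$, each half turn multiplies the amplitude by $3e^{-\pi/3}$. This factor exceeds one, because $\pi/3<1.05<\ln3$. Hence **(C.1) is false**.

The proof in [1] shows that $V$ decreases between switches, but it does not account for the switches themselves. Here $V$ is multiplied by nine whenever the state crosses $x_2=0$.

*The residues need not be small.* Start at $x(0)=0$, and let $d=1$ on $[0,h)$ and $d=0$ afterwards. On $[0,h)$ we have $x=O(h)$ and $\dot x=B+O(h)$ in either mode. For small $h$, (14) therefore forces mode 2, and $x(h)=hB+O(h^2)\ne0$. The state then diverges, so $\|z\|=\infty$ while $\|d\|^2=h$. However the residues are defined, (C.3) fails for every finite $\epsilon_\infty$, and (C.2) forces $\epsilon_{[0,t)}\to\infty$.

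### B. Failure of time weights

Take $K_1=K_2=0$ and the scalar system

$$
\dot x=-x+d,\qquad z=-x+d .
$$

Let $\varpi_l=1$, $\varpi_h=2$ and $Q_1=Q_2=1/7$, so that $p_1-p_2=(5x^2-2v^2)/7$. Choose

$$
P_i^s=1,\qquad P_i=\tfrac34,\qquad \gamma_1^2=\tfrac34,\qquad \gamma_2^2=2 .
$$

Condition (4) reads $-2\pm\frac37<0$. In the variables $x$ and $v=d-x$, the two forms in (5) are

$$
-\tfrac1{28}(x^2+v^2)\qquad\text{and}\qquad-\tfrac{19}7x^2-\tfrac52xv-\tfrac57v^2 .
$$

Both are negative definite, the second because $95/49>25/16$. Thus even the hypotheses of Corollary 1 hold.

Let $x(0)=0$, and let $d=1$ on $[0,1/10)$ and $d=0$ afterwards. After the pulse, $\dot x=-x\ne0$, so mode 1 stays active forever and $(\tau_1,\tau_2)=(1,0)$. By (9), $\epsilon_\infty=0$. Claim (C.3) would therefore give $\|z\|^2/\|d\|^2<3/4$. But $z=e^{-t}$ during the pulse, so

$$
\|z\|^2/\|d\|^2\ge e^{-1/5}>4/5 .
$$

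Hence **(C.3), with the residue of [1], is false even with common Lyapunov and storage matrices**.

This example also shows that the boundary term in (9) is needed. On $T=[1/10-s,1)$ we have $\|d\|_T^2=s$, while $\|z\|_T$ stays bounded away from zero as $s\downarrow0$.

### C. Failure of monotonicity

Keep the scalar system. The windowed dominance degree in [1] is computed from a "pseudo spectrum", which may be any spectrum that reproduces $d$ on the window. We use the Fourier transform of $d$, which does so on every window and gives Definition 1.

For $0<\omega\le1/2$ and $a>0$, put

$$
x(t)=e^{-at}\sin\omega t,\qquad d=\dot x+x\in L_2 .
$$

Apart from ties, mode 2 is active exactly when $|\omega\cot\omega t-a|>\sqrt{5/2}$. The switching signal has period $\pi/\omega$, and a shift by this period multiplies $d^2$ by a constant. Both $\tau_2$ and $\beta_2$ can therefore be computed on $[0,\pi/\omega)$. As $a\to0$, dominated convergence gives

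$$
\tau_2\to\theta(\omega):=\tfrac2\pi\arctan\big(\omega\sqrt{2/5}\big),\qquad
\beta_2\to\theta_e(\omega)\in(0,2\theta(\omega)] .
$$

The bounds on $\theta_e$ hold because $(\sin\omega t+\omega\cos\omega t)^2$ is positive almost everywhere and is at most twice its mean.

The transform of $d$ is

$$
\mathcal D(\nu)=\frac{\omega(1+\jmath\nu)}{(a+\jmath\nu)^2+\omega^2}.
$$

For $|\nu|>1$ we have $0<|\mathcal D(\nu)|\le\omega\sqrt{1+\nu^2}/(\nu^2-\omega^2)$. The energy outside $\Omega_1$ is thus positive and bounded uniformly in $a$, whereas $\|d\|\to\infty$ as $a\to0$. So $\alpha(\Omega_1)<1$ always, and $\alpha(\Omega_1)\to1$ as $a\to0$.

Fix $0<r<\min\{\theta(1/2),\theta_e(1/2)\}$. Taking first $\omega$ and then $a$ small gives a disturbance $d'$ with $\tau_2,\beta_2<r$. Taking $\omega=1/2$ and $a$ sufficiently small gives a disturbance $d''$ with $\tau_2,\beta_2>r$ and a larger $\alpha(\Omega_1)$ than $d'$. From $d'$ to $d''$, the dominance of $\Omega_1$ rises while both $\tau_1$ and $\beta_1$ fall. Hence **(C.4) is false, for time shares and for energy shares**.

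## V. Conclusion

The FDSC theorem of [1] does not hold as printed. Its LMIs do imply both attenuation inequalities, with energy weights and possibly large residues, by a single integration. They imply neither stability nor monotonicity of the activation shares. Requiring common matrices $P^s$ and $P$ gives exponential decay of free solutions without sliding motion, and it removes the asymptotic residue for zero initial state.
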